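# The universal switching roster problem for fleet batteries: a harmonic law for time blocks fixed in advance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Depots for swappable batteries rely on staff who plug and unplug by hand. In the model of Fotedar et al. (2025), at most $\gamma$ of $N$ ports may be switched after each period. Schedules are obtained by fixing when each port is switched and then assigning batteries to the resulting time blocks. We ask whether the first step can be done once and for all, before batteries, due times and prices are known, without ever paying more for electricity. We determine the labor this takes. Over long horizons, such a roster must allow at least
$$H=\sum_{i=1}^{N}\frac{1}{\lceil i/\gamma\rceil}$$
switchings per period, and $H+O(H/\log H)$ suffice, uniformly in $N$ and $\gamma$. For $N=K\gamma$, fixing the time blocks in advance therefore multiplies the switching limit by $1+\frac12+\dots+\frac1K$, asymptotically. Our rosters need no extra port. Any feasible schedule can be transferred to them in polynomial time, with every battery charged in exactly the same periods as before. We also give a simple binary roster that is within 16% of the best possible for all depot sizes in the benchmarks of Fotedar et al.

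## 1. Introduction

A charging plan for a micromobility depot says when each port is serviced and which battery goes into it. The first decision governs the work of the staff, and an operator would like to keep it the same from day to day. The second has to follow the prices and the state of charge of the returned batteries.

The same division appears in the method of Fotedar, Wu, Kulcsár and Jörnsten (2025) for their Discrete-Charging Scheduling Problem (D-CSP). A Lagrangian subproblem, which is their computational bottleneck, proposes a switching pattern $\bar{\mathbf y}$. A bin-packing model then assigns batteries to the time blocks of $\bar{\mathbf y}$. A proposed pattern may be expensive or admit no assignment, so the process is repeated many times for each instance.

This raises a question: can a single pattern serve every instance? We show that it can, if it allows more switchings by a harmonic factor, and that this factor is asymptotically the best possible.

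### 1.1. Literature Review

**Battery charging scheduling**

Raviv (2012), Tan et al. (2019) and Cho et al. (2026) study charging at swapping stations. The per-period limit on manual switchings and the time-block viewpoint used here are from Fotedar et al. (2025). We know of no earlier work on switching patterns that serve all instances.

**Splitting in advance and switching networks**

The closest question in operations research is due to Jones and Carlsson (2019) and Jones, Yu and Carlsson (2025), from whom we borrow the word *lossless*. They find the smallest partition of an integer that can be regrouped into every partition with at most a given number of parts. Their pieces have sizes only. Ours also have positions in time, and we bound the number of cuts at every instant.

A roster can also be viewed as a switching network laid out in time. Section 5 adapts the edge-coloring recursion for the networks of Clos (1953) and Beneš (1964); see Pippenger (1993) for time-division networks. For optical priority queues of capacity $B$, Sarwate and Anantharam (2006) showed that $\Omega(\log B)$ delay lines are necessary, and Tang et al. (2019) gave a construction with $O(\log^2B)$. Our setting differs in three ways:

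- Storage: every port may be occupied at all times, whereas those constructions have spare storage.
- Information: the day's schedule is known when batteries are assigned to blocks, whereas an optical queue works online.
- Precision: we determine the leading constant as well as the order of growth.

Rates proportional to $1,\frac12,\frac13,\dots$ also occur in harmonic broadcasting (Juhn and Tseng, 1997). Our rounding step combines the method of Beck and Fiala (1981) with the standard dyadic decomposition of intervals.

### 1.2. Contributions

- We show that a lossless roster needs $H$ switchings per period over long horizons (Prop. 3.2).
- We give a random rule that cuts the blocks of any schedule so that their expected numbers match this bound exactly (Prop. 4.1). This is the central new idea.
- We turn the rule into a fixed roster with $H+O(K^3\log^2N)$ switchings per period, where $K=\lceil N/\gamma\rceil$ (Prop. 4.3).
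- By a recursion whose levels are staggered in time, we obtain $H+O(H/\log H)$ for all $N$ and $\gamma$ (Prop. 5.6, the main result). For $\gamma=1$ this is $(1+o(1))\ln N$, whereas any design that acts like a fixed set of delay lines needs $\log_2(N+1)$.

### 1.3. Outline

Section 2 states the problem. Section 3 recasts it in terms of tilings and proves the lower bound. Sections 4 and 5 construct the rosters. Section 6 evaluates the bounds for realistic depots, Section 7 varies the assumptions, and Section 8 concludes.

## 2. Problem statement

A depot has $N$ identical ports, $T\ge2$ periods and a switching limit $1\le\gamma\le N$. Battery $j$ needs $p_j$ periods of charge by its due time $\tau_j$, and period $t$ has price $c_t>0$. The binary variable $x_{jkt}$ places battery $j$ on port $k$ in period $t$, and is zero for $t>\tau_j$. The binary variable $y_{kt}$ allows port $k$ to be switched after period $t$. With its primary objective, the D-CSP reads

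$$\min\ \sum_{j,k,t}c_tx_{jkt}\tag{1a}$$
$$\text{s.t.}\quad\sum_{k,t}x_{jkt}=p_j,\qquad\sum_jx_{jkt}\le1,\qquad\sum_kx_{jkt}\le1,\tag{1b}$$
$$|x_{jk,t+1}-x_{jkt}|\le y_{kt}\qquad(t<T),\tag{1c}$$
$$\sum_ky_{kt}\le\gamma\qquad(t<T).\tag{1d}$$

Fotedar et al. allow surplus charge in their last demand window. All our bounds hold for that variant as well.

**Problem Statement 1** (Universal Switching Roster Problem). *Call $\bar{\mathbf y}$ lossless for $(N,\gamma,T)$ if, for every feasible instance of (1) with these parameters, some $\mathbf x$ satisfies (1b)–(1c) with $\mathbf y=\bar{\mathbf y}$ and costs no more than the optimum of (1). The rate of $\bar{\mathbf y}$ is $\max_t\sum_k\bar y_{kt}$. Determine the least rate $\Gamma_T(N,\gamma)$ of a lossless $\bar{\mathbf y}$, and $\Gamma(N,\gamma):=\sup_T\Gamma_T(N,\gamma)$.*

**Table 1.** Derived parameters.

| Symbol | Description |
|---|---|
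| $K$ | $\lceil N/\gamma\rceil$ |
| $a_d$ | number of $i\in\{1,\dots,N\}$ with $\lceil i/\gamma\rceil=d$ |
| $H=H(N,\gamma)$ | $\sum_d a_d/d$ |

We will use the identities
$$H=\sum_{i\ge1}\frac{\min\{N,\gamma i\}}{i(i+1)}=\gamma\int_0^{N/\gamma}\frac{dz}{\lceil z\rceil}.\tag{2}$$
The integral gives
$$\max\{\gamma,\ \gamma\ln K\}\le H\le\gamma\bigl(1+\ln(N/\gamma)\bigr).\tag{3}$$
All constants in $O(\cdot)$ are absolute.

## 3. Mathematical model

Integers are called *instants*, and period $t$ lies between instants $t-1$ and $t$. A *horizon* is an integer interval $[u,v]$. Its *inner* instants are those strictly between $u$ and $v$. The *block* $(s,e)$ covers periods $s+1,\dots,e$ and has length $e-s$.

A *tiling of width $n$* is a multiset of blocks in the horizon that covers every period exactly $n$ times. At an inner instant, equally many blocks start and end, and we call this the number of *switchings* there. By pairing ends with starts, any tiling of width $n$ can be laid out on $n$ ports.

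A *lattice of spacing $P$* is a set $\Lambda=t_0+P\mathbb Z$. An *$(n,G)$-tiling on $\Lambda$* has width $n$, at most $G$ switchings at each instant of $\Lambda$, and none elsewhere. We omit $\Lambda$ when it is $\mathbb Z$.

A *roster* gives each port a set of instants at which it is *open*. Its rate is the largest number of ports open at one instant. On any horizon, cutting each port at its open instants gives a tiling. The roster *carries* a tiling $S$ if the blocks of $S$ can be cut so as to give exactly the roster's tiling. It is *$(n,G)$-universal on $\Lambda$* if it carries every $(n,G)$-tiling on $\Lambda$, on every horizon.

Two facts follow from the definitions. First, if $S$ can be cut into several tilings, each carried by its own roster, then the union of these rosters carries $S$. Second, the map $t\mapsto t_0+Pt$ *transports* a universal roster on $\mathbb Z$ to one on $t_0+P\mathbb Z$ with the same rate, since only the order of the instants matters.

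**Observation 3.1.** *An $(N,\gamma)$-universal roster is lossless for every $T$.*

*Proof.* Take a feasible $(\mathbf x,\mathbf y)$ and cut port $k$ wherever $y_{kt}=1$. This gives an $(N,\gamma)$-tiling in which each block holds one battery throughout or is idle. Cut it into the roster's blocks, and let each part inherit its battery. Then (1c) holds for the roster, and $\sum_kx_{jkt}$ is unchanged for all $j,t$. □

### 3.1. A harmonic lower bound

A battery that needs little charge can use only short blocks. A lossless roster must therefore contain enough short blocks at every scale.

**Proposition 3.2** (*Lower bound*). *Let $\bar{\mathbf y}$ be lossless, and let $W_i$ be the total length of its blocks of length at most $i$. Then*
$$W_i\ge T\min\{N,\gamma i\}\qquad(i\ge1).\tag{4}$$
*Consequently $\Gamma_T(N,\gamma)\ge(TH-N)/(T-1)$ and $\Gamma(N,\gamma)\ge H$.*

*Proof.* Since $W_i$ is nondecreasing, it suffices to prove (4) for $i\le K$. Let $w=\min\{N,\gamma i\}$. Cut each port $k\le w$ at the instants congruent to $k$ modulo $i$, and leave the other ports idle. There are at most $\gamma$ cuts per instant.

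For each block on the first $w$ ports, create a battery due at $T$ whose requirement is the block's length. Set all prices to one. This instance is feasible, with total requirement and optimal cost $wT$. A solution of that cost has no surplus charge, so it uses only blocks of length at most $i$. This proves (4).

Since $\sum_{i\ge d}d/(i(i+1))=1$ for every length $d$, the number of blocks of $\bar{\mathbf y}$ equals $\sum_iW_i/(i(i+1))$. By (2) and (4), this is at least $TH$. Exactly $N$ blocks start at instant $0$, and the others start at the $T-1$ inner instants. This gives the bound on $\Gamma_T$, and $T\to\infty$ gives the bound on $\Gamma$. □

With the equality demands of (1b), this argument uses feasibility alone. Knowing the prices in advance would therefore not help.

Call a roster *stationary* if the same multiset of block lengths starts at every instant. This corresponds to a switch with fixed delay lines.

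**Observation 3.3.** *A stationary roster that is lossless for $\gamma=1$ and all $T$ has rate at least $\log_2(N+1)$.*

*Proof.* Let the lengths be $d_1\le d_2\le\cdots$, with partial sums $s_q$ and $s_0=0$. Letting $T\to\infty$ in (4) gives $\sum_{d_q\le i}d_q\ge\min\{N,i\}$. If $s_q<N$, the choice $i=s_q+1$ shows that $d_{q+1}$ exists and is at most $s_q+1$. Thus $s_{q+1}\le2s_q+1$ until the sum reaches $N$. □

## 4. Rank-based cutting of time blocks

Equality in (4) suggests a roster in which $a_d/d$ blocks of length $d$ start at each instant. Such a roster has no slack at any scale. We show that every tiling can nevertheless be cut to match it in expectation.

Fix an $(N,\gamma)$-tiling on $[0,T]$. We call its blocks *runs*, and the parts into which we cut them *pieces*. Order all runs by end time, breaking ties once and for all. In each period, rank the $N$ runs covering it in this order. The *class* of a run in that period is $\lceil\text{rank}/\gamma\rceil$, so class $i$ always has $a_i$ members.

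At an inner instant, the $q\le\gamma$ runs that end hold ranks $1,\dots,q$, and $q$ runs begin. The rank of a continuing run falls by $q$ and then rises by at most $q$. Hence its class stays the same or drops by one. A run can end before $T$ only from class 1. It follows that a run of class $i$ in period $t+1$ lasts at least until instant $\min\{t+i,T\}$.

**Cutting rule.** Cut each run from left to right. Suppose that a piece begins at instant $t$ and that the run has class $i$ in period $t+1$.

1. If the run also had class $i$ in period $t$, give the piece length $i$.
2. Otherwise the run has just begun or just changed class. Choose the length uniformly from $\{1,\dots,i\}$.

Every piece fits inside its run, except that it may extend past $T$. We record pieces with their chosen lengths and truncate at $T$ only at the very end. Let $X_{t,d}$ be the number of pieces $(t,t+d)$.

**Proposition 4.1** (*Exact harmonic counts*). *For every $(N,\gamma)$-tiling and every $d\ge1$,*
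$$\mathbb E X_{t,d}=\frac{a_d}{d}\quad(0<t<T),\qquad\mathbb E X_{0,d}=\sum_{i\ge d}\frac{a_i}{i}.\tag{5}$$

*Proof.* We claim that if a run has class $i$ in period $t$, then the end of its piece covering that period is uniform on $\{t,\dots,t+i-1\}$. Rule 2 gives this in the run's first period. To pass from period $t$ to period $t+1$, consider two cases.

- The class stays $i$. The outcome $t$ is replaced by $t+i$, and the other outcomes are unchanged.
- The class drops from $i+1$ to $i$. The end was uniform on $\{t,\dots,t+i\}$, and the probability of $t$ is spread evenly over the other $i$ values.

In both cases the new end is uniform on $\{t+1,\dots,t+i\}$, which proves the claim.

The expected number of pieces that cover period $t+1$ and end at $t+d$ is therefore $\sum_{i\ge d}a_i/i$. For $t=0$, they all start at $0$. For $t>0$, those that do not start at $t$ are exactly the pieces that cover period $t$ and end at $t+d$. Their expected number is $\sum_{i\ge d+1}a_i/i$. Subtracting gives (5). □

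### 4.1. Recovering an integral roster

We need one outcome of the rule that is close to (5) at all instants, however long the horizon is. We use the following form of the Beck–Fiala argument.

**Proposition 4.2** (*Rounding*). *Each of finitely many items has a rational probability distribution on a list of options. Each option is a set of at most $\Delta$ resources. In polynomial time, one can choose an option for each item so that the number of uses of every resource is within $2\Delta$ of its expectation. (The proof is in Appendix 1.)*

**Proposition 4.3** (*The harmonic roster*). *Let $\gamma<N$ and $\ell=\lfloor\log_2N\rfloor+1$. There is a periodic $(N,\gamma)$-universal roster of rate at most $H(N,\gamma)+4K^3\ell^2$. The required cuts can be found in time polynomial in $N$ and the length of the horizon.*

*Proof.* Let $a'_d$ be the class sizes for the limit $\gamma+1$. Put
$$E=8K\ell^2,\qquad m_d=\max\{0,\lfloor a'_d/d-E\rfloor\}\quad(2\le d\le K).$$

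*The roster.* For each $d\in\{2,\dots,K\}$ and each residue modulo $d$, take $m_d$ ports that are open exactly at the instants with that residue. The other $N-\sum_ddm_d\ge0$ ports are always open. Since $m_d\ge a'_d/d-E-1$, the rate is
$$N-\sum_{d=2}^K(d-1)m_d\le H(N,\gamma+1)+(E+1)\binom K2.$$
By (2), $H(N,\gamma+1)\le H(N,\gamma)+K$, and the stated bound follows. The roster is invariant under time shifts up to renaming ports, so we may take the horizon to be $[0,T]$.

*Shortening the runs.* Lay out the given tiling on $N$ ports, and cut port $k$ at every instant congruent to $k$ modulo $N$. The result is an $(N,\gamma+1)$-tiling whose runs have length at most $N$. Apply the cutting rule to it, so that (5) holds with $a'_d$ in place of $a_d$.

*Options.* For a given run, the law of the next piece depends only on the instant at which it begins. The probabilities of the pieces thus form a unit flow in an acyclic graph with at most $NK$ arcs, and every full path in its support is a possible outcome of the rule. Decompose this flow into at most $NK$ weighted paths. These are the run's options, and they preserve the expectations (5).

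A *chain* is a sequence of consecutive pieces of equal length. The pieces that begin while a run has class $i$ consist of at most one piece from rule 2, followed by a chain of pieces of length $i$. Each option therefore consists of at most $2K$ chains, each with at most $N$ pieces.

*Resources.* For each length $d$ and residue $\phi$ modulo $d$, give the piece $(\phi+qd,\phi+(q+1)d)$ the index $q$. A *bundle* is the set of pieces with given $d,\phi$ whose indices lie in a dyadic interval $[b2^s,(b+1)2^s)$, where $0\le s<\ell$.

A chain with at most $N$ pieces is a disjoint union of bundles, at most two of each size. Fixing these decompositions, we regard each option as a set of at most $4K\ell$ bundles. Prop. 4.2 chooses options with error at most $8K\ell$ on each bundle. The count $X_{t,d}$ is the sum of the uses of the $\ell$ bundles containing $(t,t+d)$. Hence
$$|X_{t,d}-\mathbb EX_{t,d}|\le E\qquad\text{for all }t,d.$$

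*Matching the roster.* Let $d\ge2$. Before truncation at $T$, the roster has $m_d$ blocks $(t,t+d)$ for each inner $t$, and $\sum_{i\ge d}m_i$ blocks $(0,d)$. Each of these numbers is either zero or at most $\mathbb EX_{t,d}-E$. We therefore have enough pieces of every kind.

Keep exactly the required numbers, truncate at $T$, and cut all other pieces into blocks of length one. The resulting tiling and the roster's tiling have the same width and agree apart from blocks of length one. Hence they coincide. □

For bounded $N/\gamma$, this already gives $\Gamma=H+O(\log^2N)$.

## 5. Recursive decomposition for large port-to-labor ratios

When $K$ is large compared with $\gamma$, the error in Prop. 4.3 dominates. By Observation 3.3, a stationary roster cannot in general attain the leading constant. We therefore use small harmonic rosters on many time scales and stagger them.

### 5.1. Three operations on tilings

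**Proposition 5.1** (*Dividing the labor*). *If $r$ divides $G$, every $(n,G)$-tiling on $\Lambda$ is a union of $(\lfloor(n+c)/r\rfloor,\,G/r)$-tilings on $\Lambda$, one for each $c=0,\dots,r-1$.*

*Proof.* Form a bipartite multigraph with vertices $t^+$ and $t^-$ for each instant, and an edge $s^+e^-$ for each block $(s,e)$. At each inner $t\in\Lambda$, add dummy edges $t^+t^-$ until both vertices have degree $G$.

The edges of any bipartite multigraph can be colored with $r$ colors so that, at each vertex, the counts of any two colors differ by at most one (de Werra, 1971). In such a coloring, each color has equally many real edges at $t^+$ and $t^-$ for inner $t$, and at most $G/r$ of them. Each color class is thus a tiling. The balance at the first instant of the horizon gives the stated widths. □

The instants of a lattice divide the horizon into intervals, which we call *frames*.

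**Proposition 5.2** (*Batching*). *Let $S$ have width $n$, and let $\Lambda'$ have spacing $Q$. Suppose that, for each $t\in\Lambda'$, $S$ has at most $m\le n$ switchings strictly between $t$ and $t+Q$, and at most $G$ when $t$ is included. Then cuts at instants of $\Lambda'$ divide $S$ into an $(n-m,G)$-tiling on $\Lambda'$ and a remainder of width $m$.*

*Proof.* At least $n-m$ blocks span any given frame. From left to right, select $n-m$ spanning blocks in each frame, retaining every block selected in the preceding frame that spans the current one. A block dropped at $t$ ends at an inner instant in $[t,t+Q)$, so at most $G$ are dropped. The selected portions form the first tiling, and the other portions form the remainder. □

**Proposition 5.3** (*Removing short blocks*). *Let $\Lambda$ have spacing $P$, and let $n\ge rG$. Every $(n,G)$-tiling on $\Lambda$ can be cut into an $(rG,G)$-tiling and an $(n-rG,G)$-tiling, both on $\Lambda$, such that in the second every block with two inner ends has length at least $rP$.*

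*Proof.* Mark any $n-rG$ blocks at the start of the horizon, and sweep from left to right. Suppose that $q$ marked blocks end at an inner instant $t$. Then $rG+q$ unmarked blocks cover period $t+1$. At most $rG$ of them end at an inner instant no later than $t+rP$. Mark $q$ of the others, from $t$ until they end.

The marked portions have constant width $n-rG$ and satisfy the length condition. Each is a final segment of a different original block. The unmarked portions have constant width $rG$, and each is an initial segment of a different original block. At any instant, therefore, neither tiling has more switchings than the original. □

### 5.2. A binary roster

The first two operations give a simple roster, in the manner of Beneš (1964).

**Proposition 5.4** (*The binary roster*). *Let $\gamma$ be even, and write $N=(2^q-1)\gamma+R$ with $0<R\le2^q\gamma$. There is an $(N,\gamma)$-universal roster of rate at most*
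$$q\gamma+\lceil R/2^q\rceil\le\lceil\gamma\log_2(1+N/\gamma)\rceil.$$
*In particular, $\Gamma(N,\gamma)=\lceil H\rceil$ when $\gamma$ is even and $N\le2\gamma$.*

*Proof.* Divide an $(n,\gamma)$-tiling with $n\ge\gamma$ into two by Prop. 5.1. Batch one part on the even instants and the other on the odd instants, with $m=\gamma/2$ and $G=\gamma$. The two remainders are carried by $\gamma$ ports that are always open. We are left with two tilings with limit $\gamma$ on disjoint lattices, which share the width $n-\gamma$ as evenly as possible.

Repeat this on each lattice, to depth $q$. The lattices at a given depth are disjoint, so each depth adds $\gamma$ to the rate. The final $2^q$ tilings have width at most $\lceil R/2^q\rceil$. We open all their ports at every instant of their lattices.

The inequality follows from $z\le\log_2(1+z)$ for $z=R/(2^q\gamma)\in(0,1]$. For $N\le2\gamma$, the rate is $\gamma+\lceil(N-\gamma)/2\rceil=\lceil H\rceil$, which is optimal by Prop. 3.2. □

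### 5.3. The staggered roster

**Proposition 5.5** (*Staggered recursion*). *For every integer $r\ge2$, there is a periodic $(N,\gamma)$-universal roster of rate at most*
$$\Bigl(1+O\Bigl(\frac1{\ln r}\Bigr)\Bigr)\gamma\ln K+O(\gamma+r^4\ln r).\tag{6}$$

*Proof.* Put $g=\lceil r^4/\gamma\rceil$ and $G=r\lceil g\gamma/r\rceil$. Then
$$r^4\le G=O(\gamma+r^4),\qquad\gamma\le G/g\le(1+r^{-3})\gamma.\tag{7}$$
If $N\le G$, keep all ports open at all times. Otherwise batch on $g\mathbb Z$ with $m=G$, and carry the remainder on $G$ ports that are always open. It remains to carry an $(N-G,G)$-tiling on $g\mathbb Z$.

*Construction.* For a lattice $\Lambda$ of spacing $P$, we define a roster $\mathcal R(n,\Lambda)$ on $n$ ports. If $n\le G$, open every port at all instants of $\Lambda$. If $G<n\le2rG$, use the harmonic roster for $(n,G)$, transported to $\Lambda$.

If $n>2rG$, partition $\Lambda$ into lattices $\Lambda_0,\dots,\Lambda_{r-1}$ of spacing $rP$, and put $n_c=\lfloor(n-rG+c)/r\rfloor\ge G$. The roster then has three parts:

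1. the harmonic roster for $(rG,G)$, transported to $\Lambda$;
2. for each pair $(b,c)\in\{0,\dots,r-1\}^2$, a group of $G/r$ ports open on $\Lambda_b\cup(\Lambda_c+1)$;
3. for each $c$, the roster $\mathcal R(n_c-G,\Lambda_c+1)$.

These parts use $rG$, $rG$ and $n-2rG$ ports.

*Universality.* We show by induction on $n$ that $\mathcal R(n,\Lambda)$ is $(n,G)$-universal on $\Lambda$. Only the case $n>2rG$ needs an argument. Apply Prop. 5.3, and let part 1 carry the first tiling. Divide the second by Prop. 5.1 into $(n_c,G/r)$-tilings $S_c$.

A half-open interval of length $rP$ contains $r$ instants of $\Lambda$, and hence at most $G$ switchings of $S_c$. We may thus batch $S_c$ on $\Lambda_c+1$ with $m=G$. By induction, part 3 carries the batched tiling.

Cut the remainder of $S_c$ at all instants of $\Lambda_c+1$, and consider one frame. By the length condition in Prop. 5.3, no block has both ends strictly inside it. The blocks that do not span the frame therefore form pairs. Each pair covers the frame and meets at an instant of $\Lambda$.

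At most $G/r$ pairs meet at any instant, and different instants inside the frame belong to different lattices $\Lambda_b$. Place the pairs that meet in $\Lambda_b$ on ports of group $(b,c)$. The remainder has width $G$, so its spanning blocks exactly fill the unused ports of the groups $(\cdot,c)$. Cut them where those ports are open. Thus part 2 carries the remainders.

*Rate.* Give $\mathcal R(N-G,g\mathbb Z)$ depth $0$. The lattices of the children of $\Lambda$ partition $\Lambda+1$. Hence the lattices at depth $i$ are pairwise disjoint subsets of $i+g\mathbb Z$. Since $n_c-G\le n/r$, the widths at depth $i$ are at most $N/r^i$.

Let $D\ge0$ be the least integer with $N/r^D\le2rG$. The recursion stops by depth $D$. If $D\ge1$, minimality gives $N/r^D>2G$. Writing $\ln^+=\max\{0,\ln\}$, we have in all cases
$$D\ln r+\ln^+\frac{N}{r^DG}\le\ln K.\tag{8}$$

By (3) and Prop. 4.3, a harmonic roster with limit $G$ and width $n\le2rG$ has rate at most
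$$G\bigl(1+\ln^+(n/G)\bigr)+O\bigl(r^3\log^2(rG)\bigr)=G\ln^+(n/G)+O(G),$$
because $r\le G^{1/4}$. Part 2 contributes at most $G$ open ports at each instant of $\Lambda$, and at most $G$ at each instant of $\Lambda+1$.

Depth $i$ therefore contributes at most $G(\ln r+O(1))$ at instants congruent to $i$ modulo $g$, and at most $G$ at instants congruent to $i+1$. At depth $D$, the term $\ln r$ can be replaced by $\ln^+(N/(r^DG))$.

If $g=1$, summing over all depths and using (8) gives a rate of at most
$$G\ln K+O\bigl(G(D+1)\bigr).$$
If $g\ge2$, then $\gamma<r^4$ and $G=O(r^4)$. Each residue modulo $g$ contains at most $D/g+1$ depths, so the rate is at most
$$G+(D/g+1)\,G\,(\ln r+O(1)).$$
In both cases, (7) and $D\le\ln K/\ln r$ give (6). □

### 5.4. Summary of the bounds

**Proposition 5.6** (*Main result*). *For all $1\le\gamma<N$,*
$$H\le\Gamma(N,\gamma)\le H+O\Bigl(\frac{H}{\ln H}\Bigr).$$
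*The upper bound is achieved by one periodic roster on $N$ ports that depends only on $N$ and $\gamma$. Every feasible schedule, on every horizon, can be transferred to it in time polynomial in the size of model (1), without changing the periods in which any battery is charged.*

*Proof.* The lower bound is Prop. 3.2. For the upper bound there are two cases.

If $K<H^{1/4}$, then $N\le\gamma K\le H^{5/4}$ by (3). Prop. 4.3 gives the rate $H+O(H^{3/4}\log^2H)$.

If $K\ge H^{1/4}$, then (3) gives $\gamma\ln K\le H$ and hence $\gamma\le4H/\ln H$. Prop. 5.5 with $r=\lceil H^{1/5}\rceil$ gives the claim.

Observation 3.1 makes either roster lossless. The transfer uses Prop. 4.3, bipartite edge coloring, and the sweeps of Props. 5.2 and 5.3. Each takes polynomial time. There are at most $N$ nonempty recursive calls, since each creates at least one port. □

Since $H\ge\ln N$, the ratio $\Gamma/H$ tends to one as $N\to\infty$, however $\gamma$ varies with $N$.

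## 6. Bounds for the benchmark depots

Table 2 evaluates Props. 3.2 and 5.4 for the depot sizes in Table 4 of Fotedar et al. (2025). For the binary roster, an odd $\gamma$ is rounded up to the next even number.

**Table 2.** Switchings per period in a lossless roster for $T=24$.

| $N$ | $\gamma$ | Lower bound | Binary roster |
|---|---|---|---|
| 50 | 13 | 26 | 30 |
| 75 | 19 | 38 | 44 |
| 100 | 25 | 50 | 58 |
| 125 | 32 | 64 | 72 |
| 140 | 35 | 70 | 80 |
| 140 | 45 | 82 | 93 |

For $N=140$ and $\gamma=35$, the roster opens 36 ports every hour, 72 ports every second hour, and 32 ports every fourth hour, with evenly spread phases. It can reproduce every schedule that uses at most 35 switchings per hour. The lower bounds in the table use only batteries needing at most four hours of charge.

## 7. Sensitivity analysis

We first consider a horizon that may be short compared with $N/\gamma$. The leading constant is unchanged.

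**Proposition 7.1** (*Short horizons*). *Let $M=\min\{\lfloor N/\gamma\rfloor,T\}$. As $M\to\infty$, $\Gamma_T(N,\gamma)=(1+o(1))\,\gamma\ln M$, uniformly in the other parameters.*

*Proof.* In an $(N,\gamma)$-tiling on $[0,T]$, at least $\max\{0,N-\gamma T\}$ blocks span the horizon. Keep that many ports closed and apply Prop. 5.6 to the others. With (3), this gives the upper bound.

For the lower bound, put $m=\lceil M/\ln M\rceil$, so that $m<M$ for large $M$. By (4), the number of blocks of length at most $m$ in a lossless roster is
$$\sum_{i<m}\frac{W_i}{i(i+1)}+\frac{W_m}{m}\ge\gamma T\ln m.$$
Each starts at an inner instant or ends at one of the first $m$ inner instants. Hence $(T+m)\Gamma_T\ge\gamma T\ln m$, where $m=o(T)$ and $\ln m\sim\ln M$. □

An operator may also know the fleet exactly and face uncertainty only in the prices. The logarithmic factor can persist even then.

**Proposition 7.2** (*A known fleet*). *For all $N$ and $\gamma$, there is a fleet of $N$ identical batteries, due at $T$, with the following property. Any roster that costs no more than the optimum of (1) for this fleet under every price vector in $\{1,2\}^T$ has rate at least*
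$$\frac\gamma4\sum_{i\le N/\gamma}\frac1i-o(1)\qquad(T\to\infty).$$
*(The proof is in Appendix 1.)*

## 8. Conclusion and limitations

The time blocks of the D-CSP can be fixed before any daily data are known, with no additional ports and no additional electricity cost. The required switching limit is $(1+o(1))\sum_{i\le N}1/\lceil i/\gamma\rceil$. For depots with about four ports per permitted switching, this is roughly twice the original limit.

The rate counts the switchings that a roster permits, and a particular day may use fewer. The secondary objective of the D-CSP, the total number of switchings, is not preserved. Batteries must still be assigned to blocks each day, and our transfer uses the whole day's schedule.

The error terms decay slowly, so the binary roster is the useful construction at present depot sizes. We have not determined the exact value of $\Gamma$ in general, even for $N=3\gamma$, nor the best constant in Prop. 7.2.

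## Appendix 1

**Proof of Proposition 4.2.** Use one variable in $[0,1]$ for each option of each item, initially equal to its probability. Freeze a variable once it is integral. Call a resource *heavy* if it belongs to more than $2\Delta$ options with fractional variables. We maintain the equations that each item's variables sum to one and that each heavy resource has its original expected use.

Suppose that $f>0$ variables are fractional. They belong to at most $f/2$ items, and fewer than $f/2$ resources are heavy. So fewer than $f$ equations involve these variables. A vertex of the resulting polytope has fewer than $f$ fractional coordinates. Move to one and repeat.

The right-hand sides are always the original ones minus integers, so the procedure takes polynomial time. A resource that is not heavy never becomes heavy. From the first moment at which it is not heavy, at most $2\Delta$ of its variables can change, each by less than one. □

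**Proof of Proposition 7.2.** Let $M=\lfloor N/\gamma\rfloor$ and $Q=(M!)^2$. Each battery needs $\gamma Q$ periods of charge. Take $T>2NQ$.

Fix $i\le M$ and an offset $o\in\{0,\dots,T-2NQ\}$, and put $n=NQ/i^2$. For $q=0,\dots,n-1$, let $s_q=o+2iq$, and call the block $(s_q,s_q+2i-1)$ a *cheap stretch*. Set the price to 1 in these stretches and to 2 elsewhere.

In stretch $q$, take $\gamma$ copies of each block $(s_q+b,\ s_q+2i-1-b)$ for $b=0,\dots,i-1$. These $\gamma i\le N$ blocks have total length $\gamma i^2$ and cause at most $\gamma$ switchings per instant. Number them in the same way in every stretch, and give block $j$ to battery $j+q$ modulo $N$. Since $N$ divides $n$, each battery receives exactly $\gamma i^2n/N=\gamma Q$ periods.

The whole demand can thus be served at price 1, and the roster must do the same. So its blocks that lie inside cheap stretches have total length at least $\gamma i^2n$.

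A block of length $d$ lies in stretch $q$ for at most $\max\{0,2i-d\}$ offsets. Summing over offsets and dividing by $n$ gives
$$\sum_{\text{blocks}}d\,\max\{0,2i-d\}\ge\gamma i^2(T-2NQ).$$
Divide by $i^3$ and sum over $i\le M$. Each block contributes at most $2d\sum_{i\ge(d+1)/2}i^{-2}\le4$. The roster therefore has at least $\frac\gamma4(T-2NQ)\sum_{i\le M}1/i$ blocks. All but $N$ of them start at inner instants, which proves the claim. □
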